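# Extrapolated subsampling of the studentized mean: an elementary proof for i.i.d. data

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Edgeworth expansion; extrapolation; finite population correction; subsampling.

*MSC 2020:* Primary 62G09; secondary 62E20.

*Abstract:* Bertail & Politis (2001) found that extrapolating two finite-population-corrected subsampling distributions, with sizes equal to distinct multiples of $n^{2/3}$, estimates the law of the studentized mean of i.i.d. data with error $O_P(n^{-2/3})$. Their argument rests on two imported Edgeworth expansions. This note gives a direct proof, assuming a finite sixth moment and Cramér's condition for $(X,X^2)$. Two short inequalities take the place of finite population Edgeworth theory. For sizes $b_2<b_1=o(n)$ with a convergent ratio, second-order accuracy follows whenever $b_1b_2/n\to\infty$; if the skewness is nonzero, no such choice improves on $n^{-2/3}$.

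## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be i.i.d. with mean $\theta$, skewness $k_3$ and excess kurtosis $k_4$. Write $\varphi(t)=\mathrm E\exp(it_1X_1+it_2X_1^2)$. We assume throughout that

$$\mathrm EX_1^6<\infty,\qquad \limsup_{|t|\to\infty}|\varphi(t)|<1. \tag{1}$$

The second requirement is the usual Cramér condition for the studentized mean. With $\bar X_n$ the sample mean and $S_n^2=n^{-1}\sum(X_j-\bar X_n)^2$, the distribution to be estimated is

$$K_n(x)=\mathrm P\{n^{1/2}(\bar X_n-\theta)/S_n\le x\}.$$

An estimator is second-order correct if its uniform error is $o_P(n^{-1/2})$.

Subsampling (Politis & Romano 1994) recomputes the mean and standard deviation, say $\bar X_I$ and $S_I$, on a uniformly chosen set $I$ of $b$ indices. Put $f=b/n$. The corrected subsampling distribution is

$$\tilde K_b(x)=\mathrm P\left\{\Big(\frac b{1-f}\Big)^{1/2}\frac{\bar X_I-\bar X_n}{S_I}\le x\ \Big|\ X_1,\dots,X_n\right\}.$$

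Ratios with zero denominator may be given any value. For sizes $b_2<b_1$, extrapolation in the manner of Bickel & Yahav (1988) and Bertail (1997) gives

$$\tilde K^{(2)}=\lambda_1\tilde K_{b_1}+\lambda_2\tilde K_{b_2},\qquad \lambda_1+\lambda_2=1,\qquad \lambda_1b_1^{-1/2}+\lambda_2b_2^{-1/2}=n^{-1/2}. \tag{2}$$

The main result of Bertail & Politis (2001), their Proposition 1, is that $\tilde K^{(2)}$ is second-order correct, with error $O_P(n^{-2/3})$ at the best sizes. Their results on unknown rates and on mixing data are not considered here.

Their proof is a short calculation from two substantial results. One is the expansion of $K_n$ due to Bhattacharya & Ghosh (1978). The other is an expansion of $\tilde K_b$, taken from Booth & Hall (1993) and the multivariate finite population theory of Babu & Singh (1985). For related expansions, see Robinson (1978), Bloznelis & Götze (2002) and Bloznelis (2003). The customary starting point of that theory is the integral representation of Erdős & Rényi (1959).

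None of these results is used below. Instead, the dependence between draws is handled by two observations:

* At low frequencies, the characteristic function of a subsample sum is within $O(1/n)$ of an explicit product (Lemma 1).
* At high frequencies, its mean square is determined by $\varphi$ and the overlap of two random subsets (Lemma 3). No Cramér condition has to be verified for the empirical distribution.

One Taylor expansion and one Fourier inversion then treat $K_n$ and $\tilde K_b$ together.

Lemma 1 is closest to Roos (2015), who refined an inequality of Bobkov (2005). The expansion about the mean and the Cauchy bound on its coefficients are taken from Roos; see Han & Niles-Weed (2026) for sharper coefficient bounds. The step added here is to sum the expansion into a product. Lemma 3 applies the overlap calculation of Hoeffding (1948) for U-statistics to an exponential kernel. The passage from Student's statistic to a self-normalized sum is classical (Efron 1969).

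Section 2 derives the expansions, and Section 3 states and proves the result. The Appendix is needed only when $b_2/b_1\to1$, in which case the weights in (2) are unbounded.

## 2. SUBSAMPLES AND INDEPENDENT SAMPLES

### 2.1. A common notation.

The problem and (1) are invariant under changes of location and scale, so take $\mathrm EX_1=0$ and $\mathrm EX_1^2=1$. Let $b\to\infty$, and generate $Y_1,\dots,Y_b$ in either of two ways.

(i) *Subsampling.* Given the data, draw without replacement from $y_j=(X_j-\bar X_n)/S_n$, $1\le j\le n$. Here $f=b/n\to0$.

(ii) *Independent sampling.* Take independent copies of $X_1$, and set $f=0$.

In both cases $\mathrm P^*$ and $\mathrm E^*$ refer to the draws, and $\langle\cdot\rangle$ is the average over a single draw $y$. Thus $\langle y\rangle=0$ and $\langle y^2\rangle=1$. Put $\gamma=\langle y^3\rangle$ and $\kappa=\langle y^4\rangle-3$. We may assume $f\le1/16$. We work on the event $\langle y^6\rangle\le M:=\mathrm EX_1^6+1$, whose probability tends to one.

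With $\varepsilon=\{b(1-f)\}^{-1/2}$, define

$$W=\varepsilon\sum_{j=1}^bY_j,\qquad V=\frac1b\sum_{j=1}^b(Y_j^2-1),\qquad T=\frac{W}{\{1+V-(1-f)W^2/b\}^{1/2}}. \tag{3}$$

Then $\mathrm P^*(T\le x)$ equals $\tilde K_b(x)$ in case (i) and $K_b(x)$ in case (ii). Finally, let

$$\psi(s,u)=\mathrm E^*e^{isW+iuV},\qquad \delta=b^{-3/2}+f/b,\qquad L=\log b.$$

Implied constants depend only on the law of $X_1$. The notation $\tilde O(r)$ means $O(rL^a)$ for an absolute constant $a$.

### 2.2. Finite population correction.

**Lemma 1.** *Let $z_1,\dots,z_n$ have modulus one and mean $\chi$, with $|\chi|^2\ge1/2$. Put $d_j=z_j/\chi-1$. If $I$ is a uniform subset of size $b$ and $f=b/n\le1/4$, then*

$$\mathrm E\prod_{j\in I}z_j=\chi^b\prod_{j=1}^n(1+fd_j)+O(1/n),$$

*with an absolute implied constant.*

**Proof.** Write $\prod_j(1+\zeta d_j)=\sum_ke_k\zeta^k$. The probability that $I$ contains $k$ given indices is $\pi_k=\prod_{l=0}^{k-1}(b-l)/(n-l)$. The two quantities to be compared are therefore $\chi^b\sum\pi_ke_k$ and $\chi^b\sum f^ke_k$. Note that $\pi_k=f^k$ for $k\le1$, and that $f^k(1-k^2/b)\le\pi_k\le f^k$ for all $k$.

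We have $\sum d_j=0$ and $n^{-1}\sum|d_j|^2=\nu$, where $\nu=|\chi|^{-2}-1\le1$. Since $|1+z|\le\exp(\operatorname{Re}z+|z|^2/2)$, on the circle $|\zeta|^2=f/2$ we get

$$\Big|\prod_j(1+\zeta d_j)\Big|\le e^{b\nu/4}\le(1+\nu)^{b/2}=|\chi|^{-b}.$$

Cauchy's estimate gives $|\chi^be_k|\le(2/f)^{k/2}$. The difference is thus at most $b^{-1}\sum_{k\ge2}k^2(2f)^{k/2}=O(f/b)$. ∎

The factor $\chi^b$ is what sampling with replacement would give. The other factor produces the correction $1-f$, as the next proof shows. Write $\xi=is$ and $\eta=iu$, and set

$$\psi_0(s,u)=e^{-s^2/2}\big(A_0+\eta A_1+\tfrac12\eta^2A_2\big),$$

where

$$\begin{aligned}
A_0&=1+\varepsilon\gamma(1-2f)\xi^3/6+b^{-1}(\kappa\xi^4/24+\gamma^2\xi^6/72),\\
A_1&=\varepsilon\gamma(1-f)\xi+b^{-1}\{(\kappa+2)\xi^2/2+\gamma^2\xi^4/6\},\\
A_2&=b^{-1}(\kappa+2+\gamma^2\xi^2).
\end{aligned}$$

**Lemma 2.** *In both cases, $\psi(s,u)=\psi_0(s,u)+O(N^{21}\delta)$ for all real $s,u$, where $N=1+|s|+|u|$.*

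**Proof.** If $N>b^{1/10}$, the claim follows from $|\psi|+|\psi_0|=O(N^6)$. Suppose then that $N\le b^{1/10}$, and put

$$\alpha=\varepsilon\xi y,\quad \beta=\eta(y^2-1)/b,\quad z=e^{\alpha+\beta},\quad \chi=\langle z\rangle,\quad \rho=|\alpha|+|\beta|^{1/2}.$$

Then $\langle\rho^k\rangle=O(N^kb^{-k/2})$ for $k\le5$. Moreover $z-1=O(\rho)$, and

$$z=1+\alpha+\beta+\tfrac12\alpha^2+\alpha\beta+\tfrac16\alpha^3+\tfrac12\beta^2+\tfrac12\alpha^2\beta+\tfrac1{24}\alpha^4+O(\rho^5),$$

$$(z-1)^2=\alpha^2+2\alpha\beta+\alpha^3+O(\rho^4),\qquad (z-1)^3=\alpha^3+O(\rho^4).$$

These are Taylor expansions when $\rho\le1$. When $\rho>1$ they hold because $|z|=1$.

As $\langle\alpha\rangle=\langle\beta\rangle=0$, we obtain $\chi=1+O(N^2/b)$ and

$$b\log\chi=b\langle\tfrac12\alpha^2+\alpha\beta+\tfrac16\alpha^3\rangle+B/b+O(N^5\delta), \tag{4}$$

where $B=\kappa\xi^4/24+(\kappa+2)(\xi^2\eta+\eta^2)/2$.

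In case (ii), $\psi=\chi^b$. In case (i), we apply Lemma 1 with $d=z/\chi-1$. Here $|fd|<1/5$, $\langle d\rangle=0$ and $\langle|d|^4\rangle=O(N^4/b^2)$. Also $\langle d^k\rangle=\langle(z-1)^k\rangle+O(N^4/b^2)$ for $k=2,3$. Expanding the logarithm gives

$$\sum_j\log(1+fd_j)=-bf\langle\tfrac12\alpha^2+\alpha\beta+\tfrac12\alpha^3\rangle+\tfrac13bf^2\langle\alpha^3\rangle+O(N^4\delta). \tag{5}$$

Add (4) and (5), using $1-3f+2f^2=(1-f)(1-2f)$. In both cases, $\psi$ is within $O(\delta)$ of

$$e^{-s^2/2}\exp\Big[\varepsilon\gamma\big\{(1-2f)\xi^3/6+(1-f)\xi\eta\big\}+B/b+O(N^5\delta)\Big].$$

The expression in square brackets is $O(N^3b^{-1/2})=o(1)$. Expand its exponential to second order, and put $f=0$ in the terms of order $1/b$. This yields $\psi_0+O(N^9\delta)$. ∎

### 2.3. High frequencies.

**Lemma 3.** *Let $D=\{(s,u):|s|\ge L,\ |s|+|u|\le b^{16}\}$. Then $\iint_D|\psi|\le b^{-4}$, with probability tending to one in case (i), and for all large $b$ in case (ii).*

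**Proof.** If $|\varphi|$ equalled one at some $t\ne0$, it would do so at every integer multiple of $t$, contrary to (1). In particular, $(X_1,X_1^2)$ has a nonsingular covariance matrix. Taylor's formula near zero, and continuity and (1) elsewhere, give

$$|\varphi(t)|\le\exp\{-c\min(|t|^2,1)\} \tag{6}$$

for some $c\in(0,\log2)$. This settles case (ii), where $|\psi(s,u)|=|\varphi(\varepsilon s,u/b)|^b$.

In case (i), let $\Psi(t)=\mathrm E^*\exp\{i\sum_{j\in I}(t_1X_j+t_2X_j^2)\}$. Write $|\Psi|^2$ as an average over $I$ and an independent copy $I'$. The observations common to the two sets cancel, and the others are independent. Hence

$$\mathrm E|\Psi(t)|^2=\mathrm E|\varphi(t)|^{2|I\setminus I'|}\le|\varphi(t)|^b+\mathrm P(|I\cap I'|\ge b/2).$$

A union bound over the subsets of $I$ shows that the last probability is at most $2^bf^{b/2}\le2^{-b}$. By (6), $\mathrm E|\Psi(t)|\le2e^{-cL^2/8}$ on the nonrandom annulus $D'=\{L/(2b^{1/2})\le|t|\le2b^{16}\}$.

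Now $|\psi(s,u)|=|\Psi(t)|$ for $t_2=u/(bS_n^2)$ and $t_1=\varepsilon s/S_n-2\bar X_nt_2$. The matrix taking $(\varepsilon s,u/b)$ to $t$ converges in probability to the identity. With probability tending to one, a change of variables therefore gives

$$\iint_D|\psi|\le4b^{3/2}\int_{D'}|\Psi(t)|\,dt.$$

The right side has expectation $O(b^{34}e^{-cL^2/8})=o(b^{-4})$, and Markov's inequality finishes the proof. ∎

### 2.4. The studentized sample mean.

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. The familiar second Edgeworth polynomial of Student's statistic (Hall 1992) is

$$p_{\gamma,\kappa}(x)=\frac\kappa{12}(x^3-3x)-\frac{\gamma^2}{18}(x^5+2x^3-3x)-\frac14(x^3+3x).$$

**Lemma 4.** *Define $R_b$ by*

$$\mathrm P^*(T\le x)=\Phi(x)+\phi(x)\left\{\gamma\,\frac{(2-f)x^2+1-2f}{6\{b(1-f)\}^{1/2}}+\frac{p_{\gamma,\kappa}(x)}b\right\}+R_b(x). \tag{7}$$

*Then $\sup_x|R_b(x)|=\tilde O(\delta)$. In case (i), this holds with probability tending to one.*

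**Proof.** We bound both $\mathrm P^*(T\le x)$ and $\mathrm P^*(T>x)$ from below. This avoids tail estimates for $W$ and $V$.

*Test functions.* Fix a smooth $\omega:\mathbb R\to[0,1]$ that equals one on $[-1/4,1/4]$ and vanishes off $[-1/2,1/2]$. Given an interval $J\subset[-L,L]$, choose a smooth $g$ with $0\le g\le1_J$ and $\|1_J-g\|_1=O(b^{-4})$, whose first three derivatives are $O(b^{12})$. Put

$$h(w,v)=\omega(v)\,g\big(w/\sqrt{1+v}\big).$$

Fourier inversion gives $\mathrm E^*h(W,V)=\iint\hat h\psi$, where

$$\hat h(s,u)=\frac1{4\pi^2}\int g(x)\int\omega(v)\sqrt{1+v}\;e^{-isx\sqrt{1+v}}\,e^{-iuv}\,dv\,dx. \tag{8}$$

Integration by parts in $v$ gives, for each fixed $m\ge0$,

$$|\hat h(s,u)|=O_m\big\{\|g\|_1(1+L|s|)^m(1+|u|)^{-m}\big\}. \tag{9}$$

The bound on the derivatives of $g$ also gives $|\hat h|=\tilde O(b^{12})(|s|+|u|)^{-3}$. Use this when $|s|+|u|>b^{16}$, and use Lemma 3 and $|\hat h|=O(L)$ on $D$. It follows that

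$$\iint_{|s|>L}|\hat h\psi|=\tilde O(b^{-4}). \tag{10}$$

The same bound holds for $\psi_0$, by its Gaussian factor and (9) with $m=4$. On $|s|\le L$, apply Lemma 2 and (9) with $m=23$. Altogether,

$$\mathrm E^*h(W,V)=\iint\hat h\psi_0+\tilde O(\delta).$$

*The main term.* Let $F_j$ be obtained from $A_j$ by replacing each $\xi^k$, $k\ge0$, with $(-1)^k\Phi^{(k)}$. Then $\int e^{isw}dF_j(w)=e^{-s^2/2}A_j$. Multiplying $\hat h$ by $\eta$ amounts to differentiating $h$ in $v$, so $\iint\hat h\psi_0=\int g\,dQ$, where

$$Q(x)=\sum_{j=0}^2\frac1{j!}\,\partial_v^jF_j\big(x\sqrt{1+v}\big)\Big|_{v=0}=F_0(x)+\frac x2F_1'(x)+\frac{x^2F_2''(x)-xF_2'(x)}8.$$

Write $H_k=(-1)^k\phi^{(k)}/\phi$ for the Hermite polynomials. In $(Q-\Phi)/\phi$, the coefficient of $\varepsilon\gamma$ is

$$-(1-2f)H_2/6+(1-f)x^2/2=\{(2-f)x^2+1-2f\}/6.$$

The coefficient of $1/b$ is

$$-\frac{\kappa H_3}{24}+(\kappa+2)\Big(\frac{xH_2}4-\frac{x^3+x}8\Big)+\gamma^2\Big(-\frac{H_5}{72}+\frac{xH_4}{12}-\frac{x^2H_3+xH_2}8\Big)=p_{\gamma,\kappa}(x)+\frac{x^3}2.$$

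In particular, $Q'$ is bounded, has Gaussian tails and integrates to one.

*Return to $T$.* Put $Z=W/\sqrt{1+V}$ and $x_b=x\{1+(1-f)x^2/b\}^{-1/2}$. Wherever $h(W,V)>0$, we have $Z\in J$ and the denominator in (3) is positive. There, $T\le x$ is equivalent to $Z\le x_b$.

Take for $J$ first $[-L,L]\cap(-\infty,x_b]$ and then $[-L,L]\cap(x_b,\infty)$. Since $0\le h\le1$,

$$\mathrm P^*(T\le x)\ge Q(x_b)-\tilde O(\delta),\qquad \mathrm P^*(T>x)\ge1-Q(x_b)-\tilde O(\delta).$$

Hence $\mathrm P^*(T\le x)=Q(x_b)+\tilde O(\delta)$, uniformly in $x$. Finally,

$$Q(x_b)=Q(x)-x^3\phi(x)/(2b)+\tilde O(\delta),$$

by Taylor's formula when $|x|\le L$, and by the Gaussian tails when $|x|>L$. This proves the lemma. ∎

## 3. EXTRAPOLATION OF TWO SUBSAMPLING DISTRIBUTIONS

Write $p_2=p_{k_3,k_4}$, and let

$$\Delta_n=(b_1b_2)^{-1/2}+b_1^{1/2}/n,\qquad E_n=\sup_x|\tilde K^{(2)}(x)-K_n(x)|.$$

**Proposition 1.** *Assume (1). Let $b_2<b_1$ satisfy $b_2\to\infty$, $b_1/n\to0$ and $b_2/b_1\to C\in[0,1]$. If $C=1$, suppose also that $b_1\ge n^{1/2}$. Then, uniformly in $x$,*

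$$\tilde K^{(2)}(x)-K_n(x)=-\phi(x)\left\{\frac{p_2(x)}{(b_1b_2)^{1/2}}+\frac{k_3(b_1^{1/2}+b_2^{1/2})}{4n}\right\}+o_P(\Delta_n). \tag{11}$$

*Consequently:*

(a) *$\tilde K^{(2)}$ is second-order correct if and only if $b_1b_2/n\to\infty$.*

(b) *If $b_i\sim C_in^{2/3}$ with $0<C_2<C_1$, then $E_n=O_P(n^{-2/3})$.*

(c) *The sizes in (b) minimize the order of $\Delta_n$. If $k_3\ne0$, then $E_n$ has exact order $\Delta_n$ in probability, so they also minimize the order of $E_n$.*

**Proof.** Lemma 4 in case (ii), with $b=n$, gives

$$K_n(x)=\Phi(x)+n^{-1/2}k_3(2x^2+1)\phi(x)/6+O(1/n).$$

In case (i), expanding (7) in powers of $f$ gives

$$\tilde K_b(x)=\Phi(x)+\phi(x)\left\{\frac{\gamma(2x^2+1)}{6b^{1/2}}+\frac{p_{\gamma,\kappa}(x)}b-\frac{\gamma b^{1/2}}{4n}\right\}+r_b(x)+R_b(x). \tag{12}$$

The Taylor remainder satisfies $r_b=O(b^{3/2}/n^2)$ and $\partial r_b/\partial b=O(b^{1/2}/n^2)$, uniformly in $x$. The sample quantities $\gamma$ and $\kappa$ do not depend on $b$. By (1), $\gamma=k_3+O_P(n^{-1/2})$ and $\kappa=k_4+o_P(1)$.

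Solving (2) yields $|\lambda_2|\le2(b_1b_2)^{1/2}/(b_1-b_2)$ and

$$\sum_i\frac{\lambda_i}{b_i}=\frac{b_1^{-1/2}+b_2^{-1/2}}{n^{1/2}}-\frac1{(b_1b_2)^{1/2}}\sim-\frac1{(b_1b_2)^{1/2}},$$

$$\sum_i\lambda_ib_i^{1/2}=b_1^{1/2}+b_2^{1/2}-(b_1b_2/n)^{1/2}\sim b_1^{1/2}+b_2^{1/2}.$$

Since $1/n=o(\Delta_n)$, the explicit terms of (12) produce (11). As for the remainders,

$$\sum_i\lambda_ir_{b_i}=r_{b_1}+\lambda_2(r_{b_2}-r_{b_1})=O(b_1^{3/2}/n^2)=o(\Delta_n).$$

Lemma 4 gives $R_b=o_P(b^{-1}+b^{1/2}/n)$. If $C<1$, then $\lambda_1=O(1)$ and $\lambda_2=O\{(b_2/b_1)^{1/2}\}$, so $\sum\lambda_iR_{b_i}=o_P(\Delta_n)$. If $C=1$, the same conclusion follows from Lemma 5 in the Appendix, which bounds $\lambda_2(R_{b_2}-R_{b_1})$ by $\tilde O(b_1^{-5/4}+b_1^{1/4}/n)$. This proves (11).

The function $p_2\phi$ is odd and never identically zero, while $\phi$ is even. The supremum norm of the leading term in (11) is therefore at least that of either of its two parts. Since $b_1^{1/2}/n=o(n^{-1/2})$, this gives (a). It also gives the exact order when $k_3\ne0$. Lastly, $\Delta_n\ge b_1^{-1}+b_1^{1/2}/n\ge n^{-2/3}$, and the sizes in (b) give $\Delta_n=O(n^{-2/3})$. ∎

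**Remark 1.** Bertail & Politis (2001) leave the condition $b_1b_2/n\to\infty$ implicit. Part (a) shows that it cannot be omitted. It implies $b_1\ge n^{1/2}$ for large $n$, so the proviso for $C=1$ excludes no sizes that satisfy it.

**Remark 2.** In the original proof, the best sizes are those that minimize the order of the error bound. Part (c) recovers this, and adds the matching lower bound for skewed populations.

## APPENDIX: NEARLY EQUAL SUBSAMPLE SIZES

When $C=1$, the weights may be as large as $b_1$, so separate bounds on the two remainders do not suffice. The original argument does not address this point. The following lemma covers every gap $b_1-b_2\ge1$. It is not needed for $C<1$, and in particular not for part (b).

**Lemma 5.** *In case (i), let $b\ge n^{1/2}$, $b/n\to0$, $b_2<b$ and $b_2/b\to1$. With probability tending to one,*

$$\sup_x|R_{b_2}(x)-R_b(x)|=\tilde O\{(b-b_2)b^{-3/4}\delta\}.$$

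**Proof.** Keep $f$, $L$ and $\delta$ at their values for size $b$, and put $q=\lceil b^{3/4}\rceil$. By Lemma 4 we may assume $b-b_2\le q$. Consider the sizes $\mu=b_2$ and $\mu=b-jq$, $0\le j\le19$. Lemmas 3 and 4 hold for all of them at once, with probability tending to one.

It suffices to find, for each $x$, a polynomial $\Pi$ of degree at most 19 such that

$$R_\mu(x)=\Pi(\mu)+\tilde O(b^{-4}) \tag{13}$$

at these sizes, uniformly in $x$. Indeed, Lemma 4 then gives $\Pi(b-jq)=\tilde O(\delta)$. Lagrange's interpolation formula gives $\Pi'=\tilde O(\delta/q)$ on $[b-q,b]$, and the claim follows.

*An integral for $\tilde K_\mu$.* Bernstein's inequality remains valid without replacement (Hoeffding 1963, Theorem 4). Thus, for a centred population with variance $\sigma^2$ and absolute values at most $A$, a sum of $\mu$ draws exceeds $t$ in absolute value with probability at most $2\exp\{-t^2/(2\mu\sigma^2+2At/3)\}$.

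Here $\max|y_j|\le(Mn)^{1/6}=O(b^{1/3})$. Hence $|W|\le L/4$ and $|V|\le1/4$, except with $\mathrm P^*$-probability $O(b^{-4})$. These bounds imply $\omega(V)=1$ and $|Z|\le|T|<L/3$. For $|x|\ge L/3$ we may therefore take $\Pi=0$.

For $|x|<L/3$, put $J=[-L/2,x_\mu]$, so that $\tilde K_\mu(x)=\mathrm E^*\omega(V)1_J(Z)+O(b^{-4})$. Let $\hat h_\mu$ be (8) with $g=1_J$. Bracket $1_J$ between two smooth functions as in Lemma 4, at $L^1$ distance $O(b^{-4})$, and apply (10) to each. Since (9) requires no smoothness of $g$, we obtain

$$\tilde K_\mu(x)=\iint_{|s|\le L,\ |u|\le b^{1/10}}\hat h_\mu(s,u)\;\chi^\mu\sum_{k\le L^2}\pi_ke_k\;ds\,du+\tilde O(b^{-4}). \tag{14}$$

Here $\chi$, $\pi_k$ and $e_k$ are those of Lemmas 1 and 2 at size $\mu$. We have discarded $|u|>b^{1/10}$ by (9), and $k>L^2$ by the bound $|\chi^\mu\pi_ke_k|\le(2f)^{k/2}$ from the proof of Lemma 1.

*Complex sizes.* The formulas in this integrand also make sense for complex $\mu$ with $|\mu-b|\le b/2$. For such $\mu$, the bound on $\max|y_j|$ makes $\rho=o(1)$ uniformly. Taylor's formula gives $\chi=1-s^2/\{2\mu(1-\mu/n)\}+o(1/b)$, and

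$$|\chi^\mu|=O(e^{-s^2/3}),\qquad \langle|d|^2\rangle=O\{(1+s^2)/b\}.$$

Also $|\pi_k|\le(2f)^k$ for $k\le L^2$. As $\sum d_j=0$ still holds, Cauchy's estimate on $|\zeta|=4f$ gives $|e_k|\le(4f)^{-k}\exp[O\{f(1+s^2)\}]$. Since $f\to0$, it follows that $\chi^\mu\sum_{k\le L^2}\pi_ke_k=O(1)$. Moreover, (8) is entire in the endpoint $x_\mu=x+O(L^3/b)$, and $\hat h_\mu=O(L)$.

The integral in (14), minus the explicit terms of (7) at size $\mu$, is therefore holomorphic and $O(b)$ on this disc. Let $\Pi$ be its Taylor polynomial of degree 19 at $b$. For $|\mu-b|\le19q$, the Taylor remainder is $O\{b(q/b)^{20}\}=O(b^{-4})$. This proves (13). ∎

## REFERENCES

G. J. Babu & K. Singh (1985). Edgeworth expansions for sampling without replacement from finite populations. *Journal of Multivariate Analysis*, 17, 261–278.

P. Bertail (1997). Second-order properties of an extrapolated bootstrap without replacement under weak assumptions. *Bernoulli*, 3, 149–179.

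P. Bertail & D. N. Politis (2001). Extrapolation of subsampling distribution estimators: the i.i.d. and strong mixing cases. *The Canadian Journal of Statistics*, 29, 667–680.

R. N. Bhattacharya & J. K. Ghosh (1978). On the validity of the formal Edgeworth expansion. *The Annals of Statistics*, 6, 434–451.

P. J. Bickel & J. A. Yahav (1988). Richardson extrapolation and the bootstrap. *Journal of the American Statistical Association*, 83, 387–393.

M. Bloznelis (2003). An Edgeworth expansion for Studentized finite population statistics. *Acta Applicandae Mathematicae*, 78, 51–60.

M. Bloznelis & F. Götze (2002). An Edgeworth expansion for symmetric finite population statistics. *The Annals of Probability*, 30, 1238–1265.

S. G. Bobkov (2005). Generalized symmetric polynomials and an approximate de Finetti representation. *Journal of Theoretical Probability*, 18, 399–412.

J. G. Booth & P. Hall (1993). An improvement of the jackknife distribution function estimator. *The Annals of Statistics*, 21, 1476–1485.

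B. Efron (1969). Student's t-test under symmetry conditions. *Journal of the American Statistical Association*, 64, 1278–1302.

P. Erdős & A. Rényi (1959). On the central limit theorem for samples from a finite population. *Publications of the Mathematical Institute of the Hungarian Academy of Sciences*, 4, 49–61.

P. Hall (1992). *The Bootstrap and Edgeworth Expansion*. Springer, New York.

Y. Han & J. Niles-Weed (2026). Elementary symmetric polynomial inequalities for centered vectors and matrices. arXiv:2607.23836.

W. Hoeffding (1948). A class of statistics with asymptotically normal distribution. *The Annals of Mathematical Statistics*, 19, 293–325.

W. Hoeffding (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 13–30.

D. N. Politis & J. P. Romano (1994). Large sample confidence regions based on subsamples under minimal assumptions. *The Annals of Statistics*, 22, 2031–2050.

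J. Robinson (1978). An asymptotic expansion for samples from a finite population. *The Annals of Statistics*, 6, 1005–1011.

B. Roos (2015). On Bobkov's approximate de Finetti representation via approximation of permanents of complex rectangular matrices. *Proceedings of the American Mathematical Society*, 143, 1785–1796.
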